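# The optimal width of a fully expressive two-layer quantum neural network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum neural network (QNN) on amplitude-encoded Boolean data expresses only a vanishing fraction of all Boolean functions. Mingard et al. obtained full expressivity with a two-layer network, DQNN-$\alpha$, in which $2^n$ thresholded readout qubits are amplitude encoded into a second QNN. Here we determine how far this number can be reduced in their model, where unitaries are arbitrary and first-layer expectation values are exact. We prove that $(1+o(1))2^{n/2}$ readout qubits are necessary and sufficient to express every function of $n$ bits. If the first layer may not depend on the target, the answer is $(\sqrt2+o(1))2^{n/2}$. We then require the final expectation value to have magnitude at least $\gamma$, so that $O(\gamma^{-2})$ shots of the second layer reveal its sign. For any fixed $\varepsilon>0$ and $2^{-(1/4-\varepsilon)n}\le\gamma\le1$, the optimal number of readout qubits is $\Theta\big(2^n/(\gamma^{-2}+n^2\log n)\big)$. The lower bounds hold for almost every function and the constructions for every function. As a by-product, every subset of the Boolean cube is cut out by a union of $O(2^n/(n^2\log n))$ ellipsoids, and this order is optimal.

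## I. Introduction

One hidden layer turns a perceptron into a universal approximator [1]. How large that layer must be is a separate question, and the answer shows how efficiently an architecture uses its resources.

The same question arises in quantum machine learning. Mingard, Pointing, London, Nam and Louis [2] analysed QNNs through an exact correspondence with perceptrons acting on $x\otimes x$. With amplitude encoding, such a QNN cannot express parity on three or more bits (see also [3]). To escape this restriction they studied a deep QNN (DQNN), similar to the model of [4]. A first QNN has $p$ readout qubits, whose expectation values are thresholded and passed to a second QNN. In the variant that performed better in their experiments, DQNN-$\alpha$, the thresholded values are again amplitude encoded. They proved that $p=2^n$ gives full expressivity on $n$ bits, and identified two obstacles to scaling: the number of readout qubits, and the cost of estimating expectation values.

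We know of no better upper bound for this architecture, and of no lower bound. Classical arguments do give rough guidance. Addressing each input by a row and a column reduces the width to $O(2^{n/2})$, as in many memorisation results [5–7], but gives no control of the size of the output. Counting first layers and applying known capacity bounds [8–10] shows that an output of constant size needs $\Omega(2^n/n^3)$ readouts.

Here we find the optimal width, including its leading constant, both when the first layer is adapted to the target and when it is frozen. We also find, up to a constant factor, the trade-off between width and the size $\gamma$ of the output for $\gamma\ge2^{-(1/4-\varepsilon)n}$. The main text states the results and explains the ideas. Appendix A discusses earlier work, and Appendices B–F contain the proofs.

## II. Mapping DQNNs onto quadratic threshold circuits

The origin cannot be amplitude encoded, so the inputs form the set $X=\{0,1\}^n\setminus\{0\}$, of size $N=2^n-1$. Targets are functions $f:X\to\{-1,1\}$. We write $|x|$ for Hamming weight and take logarithms to base 2.

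The first layer applies an arbitrary unitary to the state $x/\|x\|$ and $p$ readout qubits prepared in $|0\rangle$. A bias is added to each readout's exact expectation value, and a step function is applied. Each expectation value is a quadratic form in $x/\|x\|$, so the hidden bits are

$$h_j(x)=\mathbb 1[x^TA_jx>0],\qquad j=1,\dots,p, \tag{1}$$

with $A_j$ real symmetric and the bias absorbed as a multiple of the identity.

Any $p$ such matrices can be realised together. Rescale them so that $\|A_j\|\le1/p$, and put $E_s=2^{-p}(I+\sum_js_jA_j)$ for $s\in\{-1,1\}^p$. These matrices are positive semidefinite and sum to $I$. The isometry $|x\rangle\mapsto\sum_s|s\rangle\otimes E_s^{1/2}|x\rangle$ therefore extends to a unitary, and readout $j$ has expectation value $\langle x|A_j|x\rangle$.

The vector $h(x)$, which must be nonzero, is amplitude encoded into a QNN with one readout qubit. By the same argument, the possible outputs are exactly

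$$g(x)=\frac{h(x)^TW\,h(x)}{|h(x)|},\qquad W=W^T,\quad\|W\|\le1 . \tag{2}$$

The network *expresses* $f$ if $f(x)g(x)>0$ on $X$, and does so *with margin* $\gamma$ if $f(x)g(x)\ge\gamma$ on $X$. One shot of the second layer returns $\pm1$ with mean $g(x)$. A majority vote over $S$ shots then errs with probability at most $e^{-S\gamma^2/2}$, and at $\gamma=1$ a single shot is always correct.

Let $p(n)$ be the least number of readouts with which every $f$ can be expressed, and let $p(n,\gamma)$ be the least with which every $f$ can be expressed with margin $\gamma$. Let $p_{\rm fr}(n)$ be the least size of a single, frozen first layer for which every $f$ can be expressed by changing only $W$.

## III. Expressivity of narrow DQNNs on Boolean functions

**Theorem 1 (Optimal width).** *As $n\to\infty$,*

$$p(n)=(1+o(1))\,2^{n/2},\qquad p_{\rm fr}(n)=(\sqrt2+o(1))\,2^{n/2}.$$

*For every fixed $\varepsilon>0$, only a vanishing fraction of functions can be expressed with $(1-\varepsilon)2^{n/2}$ readouts.*

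The second layer is a perceptron with about $p^2/2$ weights. With frozen features it needs one weight per input. Cover [8] showed that a perceptron can store two *random* labels per weight, provided the features are in general position. Theorem 1 says that a DQNN attains this rate for *every* target.

The difficulty is that a readout is specified by only $O(n^3)$ bits, far too few to make $2^n$ feature vectors independent. We instead divide the inputs into blocks of constant size. Each block is served by $k$ readouts, and a combinatorial design ensures that no pair of readouts serves two blocks. Each block thus owns $\binom k2$ weights. Within one block the features can be made almost uniformly random, and these weights then classify nearly $k^2$ inputs. The few remaining inputs receive output exactly zero, and are handled by a much smaller network (Appendix D).

## IV. The trade-off between readout qubits and shots

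**Theorem 2 (Optimal width at a given margin).** *There is a constant $c>0$ such that, for all large $n$ and every $0<\gamma\le1$, only a vanishing fraction of functions can be expressed with margin $\gamma$ using*

$$c\,\frac{2^n}{\gamma^{-2}+n^2\log n}$$

*readouts. Conversely, for every fixed $0<\varepsilon<1/4$, all large $n$ and $2^{-(1/4-\varepsilon)n}\le\gamma\le1$,*

$$p(n,\gamma)=O_\varepsilon\!\left(\frac{2^n}{\gamma^{-2}+n^2\log n}\right).$$

The two terms in the denominator belong to the two layers. For $\gamma\le2^{-n/4}$, the two theorems and monotonicity in $\gamma$ give $p(n,\gamma)=2^{n/2+o(n)}$.

### A. How much can each layer store?

At margin $\gamma$, the second layer shatters at most $p/\gamma^2$ inputs. The first layer appears to hold of order $n^3$ bits per readout [10]. We show that only $O(n^2\log n)$ of them are useful when $\gamma\ge n^{-2}$.

The reason is the normalisation in (2). Each hidden state has total weight one, so an average readout carries only a fraction $1/p$ of the weight. It can therefore be approximated from a random sample on which it fires only polynomially often. Such a sparse threshold set is determined by $O(n^2)$ polynomially bounded integers (Appendix C).

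### B. Single-shot networks

At $\gamma=1$ we use readouts that each fire within one class, and a diagonal $W$. The task is then to cover each class with few readouts.

**Theorem 3 (Covering by ellipsoids).** *Every subset of $\{0,1\}^n$ is the intersection of the cube with a union of $O(2^n/(n^2\log n))$ solid ellipsoids. Almost every subset needs this many, up to a constant factor.*

With halfspaces in place of ellipsoids, parity needs $2^{n-1}$ [11]. To match the lower bound, each of the $\Theta(n^2)$ coefficients of a readout must account for $\Theta(\log n)$ inputs. We achieve this by storing information in the *order* of the coefficients (Appendix E).

### C. Intermediate margins

For smaller margins we again use rows and columns, but must keep the operator norm of $W$ small for every target. Each row is the solution set of a random linear equation. Rows are accepted one at a time by the barrier method of [12], in a way that still covers almost every input many times (Appendix F).

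## V. Comparing resources in DQNNs

**Adapting the first layer saves a factor of exactly $\sqrt2$.** With a frozen first layer, a DQNN is a kernel method. Theorem 1 shows that leaving the kernel setting asymptotically halves the number of second-layer weights needed for full expressivity.

**Narrow networks pay in shots.** For $S=\gamma^{-2}\ge n^2\log n$, Theorem 2 gives $pS=\Omega(2^n)$. If the output must be resolved by a majority vote over polynomially many shots, the $2^n$ readouts of [2] can be reduced by a polynomial factor and no more.

**The first shots buy very little.** For $\gamma^{-2}\le n^2\log n$, the optimal width stays within a constant factor of its single-shot value.

**What these bounds do not measure.** We count neither gates nor first-layer shots, and our constructions may need very precise first-layer expectation values. The lower bounds hold even though both resources are free. The results concern the step non-linearity used in the expressivity proof of [2], and say nothing about training or generalisation.

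## VI. Conclusions

Full expressivity of DQNN-$\alpha$ requires $(1+o(1))2^{n/2}$ readout qubits when the output can be read exactly, and $\Theta(2^n/(n^2\log n))$ when one shot must suffice. Theorem 2 interpolates between these limits. We have not determined the width up to a constant factor at all margins of size $2^{-n/4+o(n)}$ or smaller, where we obtain only its exponential rate. The leading constants at a given margin also remain open.

## Appendix A: A brief review of related work on capacity

Lupanov [5] found the asymptotically optimal size of circuits of linear threshold gates, without a restriction to two layers. Huang [6] and Yun, Sra and Jadbabaie [7] memorise $N$ points with $O(\sqrt N)$ neurons in two hidden layers. The exponent in Theorem 1 is thus expected, and our contribution there is the pair of sharp constants.

Wright and McMahon [13] bound the capacity of a QNN by the information in its parameters. Cheng, Hsieh and Yeh [9] bound the fat-shattering dimension of measurements in dimension $p$ by $O(p/\gamma^2)$, and Lemma C.2 is a simple version of their result. Baldi and Vershynin [10] count polynomial threshold functions, with recent refinements by Anthony [14].

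Several of our tools are borrowed. Lemma C.1 is Chow's argument [15], and the sampling in Lemma C.3 follows [16, 17]. Lemma D.2 uses the classical matchings behind perfect one-factorisations and lowest-density MDS codes [18]. Estimate (3) is of the type proved in [19]. Tiling the cube by Hamming balls is a standard device in circuit synthesis. The results of Wagner and Welzl [20] and of Batson, Spielman and Srivastava [12] are stated where they are used.

## Appendix B: Definitions

**Definition B.1.** Throughout, *quadratic* means a real polynomial of degree at most two. A *quadric set* is a set $\{x\in\{0,1\}^n:q(x)>0\}$ with $q$ quadratic. A *face* is the zero set in the cube of a quadratic that is nonnegative on the cube. A *readout set* is a quadric set with $q(0)=0$. Since $x_i^2=x_i$, these are exactly the sets on which a hidden bit (1) can fire.

**Lemma B.2 (Building readouts).**

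(a) *Faces are quadric sets, and both classes are preserved by flipping coordinates. If $F$ is a face and $q$ is quadratic, then $F\cap\{q>0\}$ is a quadric set. If also $q\ge0$ on $F$, then $F\cap\{q=0\}$ is a face. In particular, solution sets of affine equations are faces.*

(b) *A quadric set contained in $\{x_a=1\}$ or in $\{x_a+x_b=1\}$ is a readout set.*

*Proof.* (a) Let $q_F$ define $F$. Use $1-Bq_F$, $q-Bq_F$ and $q+Bq_F$ respectively, with $B$ large. Flips preserve degree, and an affine equation is imposed by squaring it.

(b) Let $e$ be $x_a$ or $x_a+x_b$, and let $q$ define the set. The quadratic

$$q-q(0)(1-e)-B(1-e)|x|-B'e(e-1)$$

vanishes at $0$ and equals $q$ where $e=1$. For $B'\gg B\gg1$ it is negative at every other point of $X$. ∎

The set $X$ is the disjoint union of the subcubes $X_j=\{x_1=\dots=x_{j-1}=0,\ x_j=1\}$, of dimension $n-j$. By Lemma B.2, every quadric set of $X_j$ is a readout set. We may therefore build a separate network on each $X_j$, with arbitrary quadric sets as hidden units, and join them with a block-diagonal $W$. Sizes add, and the margin is the minimum of the margins. A single input can be given margin 1 by a singleton readout of its own.

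## Appendix C: Proof of the lower bounds

Put $d=n(n+1)/2$ and $\phi(x)=(x_ix_j)_{i\le j}\in\{0,1\}^d$. Readout sets have the form $\{w\cdot\phi(x)>0\}$.

**Lemma C.1 (Chow parameters).** *Fix $Y\subseteq X$. For a readout set $Z$, the set $Z\cap Y$ is determined by $\sum_{x\in Z\cap Y}\phi(x)$. In particular, there are at most $2^{n^3}$ readout sets.*

*Proof.* Suppose $Z$ and $Z'$ give the same sum. Cancel the common points and take the inner product with the vector $w$ defining $Z$. Points of $(Z\setminus Z')\cap Y$ contribute positive terms to one side, while the other side is nonpositive. So there are no such points, and the argument is symmetric. For $Y=X$ the sum takes at most $(N+1)^d\le2^{n^3}$ values. ∎

**Lemma C.2 (Capacity of the second layer).** *Fix nonzero vectors $h(x)\in\{0,1\}^p$ on a subset of $X$. The labellings expressed by (2) have VC dimension at most $p(p+1)/2$. Those expressed with margin $\gamma$ have VC dimension at most $p/\gamma^2$.*

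*Proof.* The first bound holds because (2) is linear in $W$. For the second, put $\rho_x=h(x)h(x)^T/|h(x)|$, so that $\|\rho_x\|_F=1$. If $k$ inputs are shattered, then every choice of signs $\sigma_x$ has a $W$ with

$$k\gamma\le\operatorname{tr}\Big(W\sum_x\sigma_x\rho_x\Big)\le\sqrt p\,\Big\|\sum_x\sigma_x\rho_x\Big\|_F .$$

Squaring and averaging over the signs gives $k^2\gamma^2\le pk$. ∎

By the Sauer–Shelah lemma and Hoeffding's inequality, a class of VC dimension at most $(1/2-\alpha)N$ on at most $N$ points has at most $2^Ne^{-2\alpha^2N}$ members.

**Lemma C.3 (Compressing the first layer).** *For large $n$ and any $p\ge1$, there is a family of $2^{O(pn^2\log n)}$ maps $h':X\to\{0,1\}^p$ with the following property. For every first layer $h$, some member satisfies $|h(x)\oplus h'(x)|\le n^{-6}|h(x)|$ for all but $6N/n$ inputs.*

*Proof.* Let $Z_1,\dots,Z_p$ be the readout sets of $h$.

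*A weight function.* Put each index into a set $I$ independently with probability $1/n$, and let $\omega(x)=1/(1+\sum_{j\in I}h_j(x))$. We always have $\omega(x)\ge1/(2|h(x)|)$. The formula for the mean of $1/(1+\mathrm{Bin})$ gives $\mathbb E\,\omega(x)\le n/|h(x)|$. Write $\omega(Z)=\sum_{x\in Z}\omega(x)$. By Markov's inequality, some $I$ satisfies

$$|I|\le3p/n,\qquad\sum_{j=1}^p\omega(Z_j)\le3nN .$$

By Lemma C.1, at most $2^{3pn^2}$ functions $\omega$ arise in this way.

*A sample.* Put $\theta=n^{10}p/N$. Include each $x$ in a set $Y$ independently with probability $\min\{1,\theta\omega(x)\}$. A fixed set $Z$ is missed with probability at most $e^{-\theta\omega(Z)}$, and $\mathbb E\,e^{|Z\cap Y|}\le e^{2\theta\omega(Z)}$. By a union bound, we can fix $Y$, depending only on $\omega$, such that all readout sets $Z,Z'$ satisfy

$$|Z\cap Y|\le2\theta\omega(Z)+2n^3,\qquad Z\cap Y=Z'\cap Y\ \Rightarrow\ \omega(Z\triangle Z')\le3n^3/\theta .$$

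*The family.* We now have $\sum_j|Z_j\cap Y|\le8n^{11}p$. By Lemma C.1, the sets $Z_j\cap Y$ are determined by $pd$ nonnegative integers with sum at most $8n^{11}pd$. There are at most $(9en^{11})^{pd}$ possibilities. For each $\omega$ and each possibility, fix readout sets $Z_j'$ with these intersections, and let $h'$ be their indicator vector. Then

$$\sum_x\frac{|h(x)\oplus h'(x)|}{2|h(x)|}\le\sum_j\omega(Z_j\triangle Z'_j)\le\frac{3N}{n^7}.$$

Markov's inequality finishes the proof. ∎

**Proof of the lower bounds in Theorems 1 and 2.** A frozen layer must shatter $X$, so $p_{\rm fr}(p_{\rm fr}+1)/2\ge N$.

If $p\le(1-\varepsilon)2^{n/2}$, then $p(p+1)/2\le(1-\varepsilon)N/2$ for large $n$. The fraction of expressible functions is at most $2^{pn^3}e^{-\varepsilon^2N/2}$, which tends to zero.

Now let $p\le c2^n/(\gamma^{-2}+n^2\log n)$, with $c$ small enough that $4p/\gamma^2\le N/4$. If $\gamma\le n^{-2}$, there are $2^{pn^3}=2^{o(N)}$ first layers, and each gives at most $2^Ne^{-N/8}$ functions with margin $\gamma$.

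If $\gamma>n^{-2}$, replace $h$ by the map $h'$ of Lemma C.3. Outside the exceptional inputs, the normalised hidden vector moves by at most $2n^{-3}$. The output therefore moves by at most $4n^{-3}\le\gamma/2$. So $f$ is specified by $h'$, the exceptional inputs with their labels, and a labelling of the other inputs that $h'$ expresses with margin $\gamma/2$. The number of choices is at most

$$2^{O(cN)}\cdot2^{o(N)}\cdot2^Ne^{-N/8},$$

which is $o(2^N)$ for small enough $c$. ∎

## Appendix D: A DQNN with $(1+o(1))2^{n/2}$ readouts

**Lemma D.1 (Small sets are cheap).** *For every $E\subseteq X$ there are $O\big((2^n|E|)^{1/4}+n^{5/2}2^{0.41n}\big)$ readout sets for which the matrices $h(x)h(x)^T$, $x\in E$, are linearly independent.*

*Proof.* Fix $j$, and start from $E'=E\cap X_j$. Put $P=\lceil(20|E'|+20n2^{0.82n})^{1/2}\rceil$. Take two independent functions $\rho(x)=\beta\cdot(2x-1)/\sqrt n$, with $\beta$ a standard Gaussian vector. Cut $[-1,1]$ into $P$ equal open intervals. Their preimages in $X_j$ are $2P$ readout sets, and they divide part of $X_j$ into a grid of cells.

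An input lies in the grid with probability greater than $0.46$. For two inputs at distance $\Delta$, the difference of the values of $\rho$ has variance $4\Delta/n$. They therefore share a cell with probability at most $n/(\Delta P^2)$. At most $2^{0.82n}$ points lie within distance $n/4$ of any input. Hence an input shares a cell with another point of $E'$ with probability at most $(4|E'|+n2^{0.82n})/P^2\le1/5$.

Some grid thus places at least a quarter of $E'$ in cells containing no other point of $E'$. Remove these points and repeat. After $O(n)$ rounds $E'$ is empty, and we have used $O(|E\cap X_j|^{1/2}+n^{3/2}2^{0.41n})$ readouts. Since $|E\cap X_j|^{1/2}\le(2^{n-j}|E|)^{1/4}$, summing over $j$ gives the stated size.

Each $x\in E\cap X_j$ has a product $h_ah_b$ that equals 1 at $x$. This product vanishes outside $X_j$, and at every other point of $E\cap X_j$ removed in the same round or later. This triangular structure gives independence. ∎

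**Lemma D.2 (A design from two-bit parities).** *Fix $k\ge3$ and $t\ge0$. For all large $m$, there are linear maps $L_1,\dots,L_k:\mathbb F_2^{2m}\to\mathbb F_2^m$ and $t$ marked coordinates such that:*

1. *$(L_i,L_j)$ is a bijection whenever $i\ne j$;*
2. *each component of each $L_j$ is a coordinate or a sum of two coordinates;*
3. *each marked coordinate occurs in exactly one component of each $L_j$, and no component contains two marked coordinates.*

*Proof.* Let $\nu=2\,k!\pm1$. Take variables $z_a$ for $a\in\mathbb Z_\nu$, with $z_0$ fixed to $0$. Let $L_j$ have the components $z_{j+a}+z_{j-a}$ for $1\le a\le(\nu-1)/2$.

If $L_iz=L_jz=0$, then $z$ is invariant under the reflections about $i$ and $j$. It is therefore invariant under translation by $2(i-j)$, which is a unit modulo $\nu$. So $z$ is constant, and hence zero. The coordinate $z_{k+1}$ occurs in exactly one component of each $L_j$, and may be marked.

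This handles $m=k!$ and $m=k!-1$ with one mark. Every large $m$ is a sum of at least $t$ of these two coprime numbers, and we take the direct sum. ∎

**Lemma D.3 (Nearly orthogonal blocks).** *Let $0<\varepsilon<1/2$, $\eta>0$ and $M=2^s\ge\varepsilon^{-3}$. For large $r$, there is an integer linear function $u(y,y')$ on $\{0,1\}^r\times\{0,1\}^r$ such that all but a fraction $2\varepsilon$ of the points lie in level sets with these properties:*

1. *the value of $u$ lies in $[0,2^{2r-s})$;*
2. *the level set has at most $(1+2\varepsilon)M$ points;*
3. *the unit vectors $(2y-1)/\sqrt r$ of its points have pairwise inner products in $[-\eta,\eta]$.*

*Proof.* Put $Q=2^{r-s}$, and choose $w$ uniformly from $\{0,\dots,Q-1\}^r$. Let $u=w\cdot y+Q\operatorname{bin}(y')$, where $\operatorname{bin}$ is the integer with the given binary digits. Property 1 fails for a fraction at most $r2^{-r}$. Each level set projects injectively into a residue class of $w\cdot y$ modulo $Q$.

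Fix $y$. After sign changes of coordinates, the differences $\tilde y-y$ with $\tilde y\neq y$ are distinct nonzero $0/1$ vectors. Any two of them have a $2\times2$ minor equal to $\pm1$. The events that $\tilde y$ is in the class of $y$ are therefore pairwise independent, each with probability $1/Q$. By Chebyshev's inequality, the class has more than $(1+2\varepsilon)M$ points with probability at most $1/(\varepsilon^2M)\le\varepsilon$.

By Hoeffding's inequality, the expected number of pairs that share a class and violate property 3 is at most $2M2^re^{-\eta^2r/2}$. Among classes of size at most $(1+2\varepsilon)M$, those containing such a pair hold an expected fraction $o(1)$ of the points. Some $w$ does at least as well as the average. ∎

**Lemma D.4 (Two labels per weight).** *Fix $0<\varepsilon<1/2$. Let $h_1,\dots,h_M$ be independent and uniform in $\{0,1\}^k$, and let $\psi(h)=(h_ah_b)_{a<b}$. The following hold as $k\to\infty$.*

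(a) *If $M\le(1-\varepsilon)k^2/2$, the vectors $\psi(h_i)$ are linearly independent with probability $1-o(1)$.*

(b) *If $M\le(1-\varepsilon)k^2$ and $f_1,\dots,f_M$ are any fixed signs, one can choose $w$, depending on the $h_i$, such that $f_i\,w\cdot\psi(h_i)\ge0$ for all $i$ and the expected number of equalities is $O(k^{3/2}/\varepsilon)$.*

*Proof.* Put $D=\binom k2$. We first show that every subspace $U\subseteq\mathbb R^D$ of codimension at least $\varepsilon k^2/8$ satisfies

$$\Pr[\psi(h)\in U]\le(3/4)^{\varepsilon k/16}. \tag{3}$$

View $U^\perp$ as a space of quadratic forms, and choose a basis with distinct lexicographic leading monomials. These monomials are the edges of a graph on $k$ vertices, which has a matching of size at least $\varepsilon k/16$. On the set $\{h:\psi(h)\in U\}$, any multilinear monomial containing an edge is a combination of lexicographically smaller ones. The functions on this set are therefore spanned by the monomials containing no edge. There are at most $2^k(3/4)^{\varepsilon k/16}$ of these, which proves (3). Part (a) follows by revealing the vectors one at a time.

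For (b), put $v_i=f_i\psi(h_i)$. Add independent auxiliary vectors of the same form, at least $\lfloor\varepsilon k^2/4\rfloor$ of each sign, to bring the total to $M'=\lfloor(1-\varepsilon/2)k^2\rfloor$. Let $\mathcal C=\{w:w\cdot v_i\ge0\text{ for all }i\le M'\}$.

*The cone $\mathcal C$ has large dimension.* Wagner and Welzl [20] proved that $M'>D'$ independent points with a common absolutely continuous law in $\mathbb R^{D'}$ contain the origin in their convex hull with probability at most $\Pr[\mathrm{Bin}(M'-1,\frac12)\ge D']$. Take $D'=D-\lfloor\varepsilon k^2/8\rfloor$. Then $D'-M'/2\ge\varepsilon k^2/8-k/2$, so this bound is $e^{-\Omega(k^2)}$.

Let $V$ be a uniformly random subspace of dimension $D'$. If $\dim\mathcal C\le\varepsilon k^2/8$, then $\mathcal C\cap V=\{0\}$ almost surely. The origin then lies in the interior of the convex hull of the projections of the $v_i$ onto $V$.

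Suppose first that the signs are independent, with the same mean as the given signs. The projections are then independent and identically distributed. The event survives small perturbations, so the Wagner–Welzl bound applies after adding Gaussian noise and letting it tend to zero. Conditioning on the given number of positive signs costs a factor at most $M'+1$. Thus $\dim\mathcal C>\varepsilon k^2/8$ with probability $1-e^{-\Omega(k^2)}$.

*Few vectors are blocked.* By (3) and a union bound, with probability at least $1-3^{k^2}(3/4)^{\varepsilon k^{5/2}/16}$, no subfamily whose span has codimension at least $\varepsilon k^2/8$ contains $k^{3/2}$ or more of the other vectors in its span.

Call an auxiliary vector $v$ *blocked* if $-v\in\operatorname{cone}(v_1,\dots,v_M)$. A vector that occurs with positive coefficient in a nonnegative linear relation is orthogonal to $\mathcal C$. So every blocked vector lies in the span of those original vectors that are orthogonal to $\mathcal C$. On the two events just described, fewer than $k^{3/2}$ vectors are blocked. An auxiliary vector of either sign is therefore blocked with probability $O(k^{-1/2}/\varepsilon)$.

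For $i\le M$, the probability that $-v_i$ lies in the cone of the other $M-1$ original vectors is no larger. For each $i$ where this does not happen, Farkas' lemma gives a vector that is nonnegative on $v_1,\dots,v_M$ and positive on $v_i$. Let $w$ be the sum of these vectors. ∎

**Proof of the upper bounds in Theorem 1.** Fix a small $\varepsilon>0$. Choose a large constant $s\equiv n\pmod2$, with $M=2^s\ge\varepsilon^{-8}$. Let $k$ be the least integer with $(1-\varepsilon)k^2\ge(1+2\varepsilon)M$.

Choose $\eta$ so small that the following holds. For any set of at most $2M$ unit vectors with pairwise inner products in $[-\eta,\eta]$, the signs of their inner products with $k$ independent Gaussian vectors are within total variation distance $\varepsilon$ of uniform. This is possible because Gaussian orthant probabilities are continuous at the identity covariance. Take $r$ and $u$ from Lemma D.3, and apply Lemma D.2 with $t=2r-s$ and $m=(n-s)/2$.

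*Blocks and lines.* Write $x=(y,y',z^0)$, where $z^0$ has $2m-t$ bits. When $0\le u(y,y')<2^t$, define $z(x)\in\mathbb F_2^{2m}$ by placing the digits of $u$ in the marked coordinates and $z^0$ in the others. Call the level sets of $z$ *blocks*, and the sets $\{L_jz(x)=c\}$ *lines*. Each block lies on $k$ lines, and no two lines share two blocks.

Each line is a face. A component without a mark imposes an equation $x_a=0$, $x_a=1$, $x_a=x_b$ or $x_a+x_b=1$. A component with a mark sets one digit of $u$ equal to a constant, a bit of $z^0$, or the complement of such a bit. These $t$ conditions, together with the range condition on $u$, amount to one affine equation.

Discard the $k2^t$ lines for which $c$ vanishes on all unmarked components. They contain $O(2^m)$ inputs in total. Every other line lies in a set $\{x_a=1\}$ or $\{x_a+x_b=1\}$.

*The main layer.* Take independent standard Gaussian vectors $\beta_1,\dots,\beta_k$. For each remaining line $\{L_jz=c\}$, use the readout set

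$$\{L_jz(x)=c\}\cap\{\beta_j\cdot(2y-1)>0\}.$$

This is permitted by Lemma B.2, and gives at most $k2^m=(1+O(\varepsilon))2^{n/2}$ readouts.

Call a block *good* if it has the properties in Lemma D.3 and lies on no discarded line. On a good block only its own $k$ readouts can fire, and their patterns are within distance $\varepsilon$ of independent and uniform. Set the weights between these readouts using Lemma D.4(b). Set all other weights, including the diagonal, to zero. No two blocks share a weight, so the resulting quadratic form $Q_0(x)$ satisfies $f(x)Q_0(x)\ge0$ on $X$. The set $E$ on which it vanishes has expected size

$$O(\varepsilon)2^n+4^m\,O(k^{3/2}/\varepsilon)=O(\varepsilon)2^n .$$

Fix an outcome that attains this bound.

*The remaining inputs.* Lemma D.1 provides $O(\varepsilon^{1/4})2^{n/2}$ more readouts and a quadratic form $Q_1$ in them that equals $f$ on $E$. For large $B$, the form $BQ_0+Q_1$ has the sign of $f$ everywhere. Rescale it so that $\|W\|\le1$. Since $\varepsilon$ was arbitrary, $p(n)\le(1+o(1))2^{n/2}$.

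*A frozen layer.* Choose $k$ least with $(1-\varepsilon)k^2/2\ge(1+2\varepsilon)M$ instead, and use Lemma D.4(a). Let $E$ consist of all inputs except those in good blocks with linearly independent features. It has expected size $O(\varepsilon)2^n$ and does not depend on $f$. For every $f$ there is a form $Q_0$ equal to $f$ outside $E$ and zero on $E$. Adding the readouts of Lemma D.1 gives $p_{\rm fr}(n)\le(\sqrt2+o(1))2^{n/2}$. ∎

## Appendix E: Single-shot DQNNs

Let $n$ be large. Choose powers of two $\ell$ and $B$ with $\frac1{20}\log n<\ell\le\frac1{10}\log n$ and $\ln n\le B<2\ln n$. Put $L=B\ell$.

The Hamming code partitions $\{0,1\}^{L-1}$ into balls of radius one, each with $L$ points. Number the points of a ball $0,\dots,L-1$, with $0$ for the centre and $i$ for its neighbour in direction $i$. Write $x=(\xi,s)$ with $s\in\{0,1\}^{L-1}$. A *cluster* is a set $\{\xi\}\times\text{ball}$. The $2^n/L$ clusters partition the cube.

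Put $k=\lfloor n^{1/4}\rfloor$, $T=\lfloor k/2\rfloor$, $K=\lfloor n/3\rfloor$ and $G=\lfloor n/(3k)\rfloor$. For $A\subseteq[k]$ let

$$\lambda(A)=\sum_{i\in A}(k^2+i),\qquad\Lambda=\{\lambda(A):1\le|A|\le T\}.$$

Then $|\Lambda|\le k^3$. If $\lambda(A)\in\Lambda$, then $1\le|A|\le T$ and $\lambda(A)$ determines $|A|$. Different one-element extensions of a set have different values of $\lambda$.

Split $\xi$ into a vector $v\in\{0,1\}^K$, a matrix $a\in\{0,1\}^{G\times k}$, a vector $y\in\{0,1\}^\Lambda$ and unused coordinates. A *slot* is a pair $(\alpha,\beta)\in[K]\times[G]$. For $1\le|A|\le T$, let $\xi(\alpha,\beta,A)$ be the string with $v=e_\alpha$, with row $\beta$ of $a$ equal to the indicator of $A$, with $y=e_{\lambda(A)}$, and with zeros elsewhere. These strings are all distinct.

**Lemma E.1 (One face holds many chains).** *Fix a shift $z$, a ball, and a table $\tau$ assigning a subset of the ball to each element of $\Lambda$. For each slot, choose either nothing or a chain $A_1\subset\dots\subset A_T\subseteq[k]$ with $|A_t|=t$. The union of the sets*

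$$\{z\oplus\xi(\alpha,\beta,A_t)\}\times\tau(\lambda(A_t)),$$

*over all chosen chains and all $t$, is a face.*

*Proof.* By flipping coordinates, assume that $z$ and the centre of the ball are zero. We impose equations in turn, using Lemma B.2(a).

First set the unused coordinates to zero, and impose

$$|v|=|y|=1,\qquad\sum_{\lambda\in\Lambda}\lambda y_\lambda=\sum_{\beta,i}(k^2+i)a_{\beta i}.$$

Next impose $\sum_{\beta\ne\beta'}|a_\beta||a_{\beta'}|=0$ and $|s|(|s|-1)=0$. Now $\xi$ has the form $\xi(\alpha,\beta,A)$, and $s$ lies in the ball. With $s_0=1-|s|$, the quadratic $\sum_\lambda y_\lambda\sum_{i\notin\tau(\lambda)}s_i$ is nonnegative on this face. It vanishes exactly when $s\in\tau(\lambda(A))$.

Finally, for a slot with a chain, choose a permutation $\pi_{\alpha\beta}$ of $[k]$ such that $A_t=\{i:\pi_{\alpha\beta}(i)\le t\}$. For an empty slot put $\pi_{\alpha\beta}\equiv k+1$. On the face obtained so far,

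$$\sum_{\alpha,\beta,i}\pi_{\alpha\beta}(i)\,v_\alpha a_{\beta i}-\frac{|a|(|a|+1)}2\ \ge\ 0 ,$$

because $|A|$ distinct positive integers sum to at least $|A|(|A|+1)/2$. Equality holds exactly when $A$ belongs to the chain of its slot. ∎

**Lemma E.2 (Covering by faces).** *Every $U\subseteq\{0,1\}^n$ is a union of $O(2^n/(n^2\log n))$ faces.*

*Proof.* Divide the positions $0,\dots,L-1$ into $B$ chunks of size $\ell$. A *request* is a chunk together with a subset of it. There are $\Pi=B2^\ell\le2n^{1/10}\ln n$ requests. At any time, each cluster requests the points of $U$ in its first chunk that has not yet been served. A cluster with all chunks served repeats its last request.

Construct one face as follows. Choose the shift $z$ and the ball uniformly. Choose an independent uniform request for each $\lambda\in\Lambda$, and let $\tau(\lambda)$ be its subset.

In each slot, grow a chain from $A_0=\emptyset$. Call a one-element extension $A$ of $A_{t-1}$ *matching* if the request drawn for $\lambda(A)$ equals that of the cluster $\{z\oplus\xi(\alpha,\beta,A)\}\times\text{ball}$. Choose $A_t$ uniformly among the matching extensions. If there are none, leave the whole slot empty. Lemma E.1 gives a face contained in $U$, which serves the request of every cluster on a completed chain.

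Within one slot, the table entries inspected are all different. Conditional on $z$, the ball and all earlier faces, each extension therefore matches independently with probability $1/\Pi$. So the law of the chain does not depend on $z$ or on the ball. The chain is completed with probability at least $1-T(1-1/\Pi)^{k/2}\ge1/2$.

For a given cluster, each string $\xi(\alpha,\beta,A)$ is mapped onto it by exactly one choice of shift and ball, and these choices are distinct. Whatever happened earlier, the cluster is thus served with probability at least

$$\frac L{2^n}\cdot\frac{KGT}2=\Omega\!\left(\frac{n^2L}{2^n}\right).$$

Construct $O(2^nB/(n^2L))=O(2^n/(n^2\log n))$ faces in succession, enough that the number of times each cluster is served dominates a binomial variable of mean at least $8B$. By the Chernoff bound, a cluster is served fewer than $B$ times with probability at most $e^{-3B}\le n^{-3}$. Some outcome therefore leaves at most $2^n/n^3$ points of $U$ uncovered. Cover these by singletons. ∎

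**Proof of Theorem 3.** Let $q$ define a face. For large $C$ and small $\delta>0$, the set $\{q+C\sum_i(x_i^2-x_i)\le\delta\}$ is an ellipsoid that meets the cube exactly in that face. Lemma E.2 gives the upper bound.

Conversely, an ellipsoid meets the cube in a quadric set. By Lemma C.1 in dimension $n+1$, at most $(t+1)^{(n+1)(n+2)/2}$ quadric sets have size $t$. A uniformly random subset contains each of them with probability $2^{-t}$. With probability $1-o(1)$, it therefore contains none of size at least $2n^2\log n$, and it has at least $2^{n-2}$ points. ∎

**Proof of the upper bound in Theorem 2 for $\gamma^{-2}\le n^2\log n$.** On each $X_j$ with $j\le n/2$, cover both classes using Lemma E.2. Cover the remaining inputs by singletons. Let $W$ be diagonal, with each entry equal to the class of its readout. Every readout that fires at $x$ has class $f(x)$, so $g(x)=f(x)$. Hence $p(n,1)=O(2^n/(n^2\log n))$. ∎

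## Appendix F: DQNNs with intermediate margins

Fix $\varepsilon>0$, let $n$ be large, and let $1\le m\le(1/2-\varepsilon)n$. Write $x=(a,b)$ with $a\in\{0,1\}^m$ and $b\in\{0,1\}^{n-m}$. Call the inputs with a given $b$ a *column*, so there are $J=2^{n-m}$ columns.

Put $R=\lfloor J/\sqrt n\rfloor$. Choose $w$ uniformly from $\{-R,\dots,R\}^{n-m}$ and, independently, $c$ uniformly from $\{-2J,\dots,2J\}$. Define

$$\ell(x)=2\operatorname{bin}(a)+w\cdot b,\qquad Z=\{\ell=c\},\qquad v=\mathbb 1[\ell=c]-\mathbb 1[\ell=c+1].$$

The set $Z$ is a face, and $v$ is nonzero on at most one point of each column.

**Lemma F.1 (Random rows).**

(a) *Every real function $\alpha$ on the cube satisfies $\mathbb E(\alpha\cdot v)^2\le3\|\alpha\|^2/J$.*

(b) *There is $\eta=\eta(\varepsilon)>0$ such that, for every event $\mathcal E$ of probability at least $1-\eta$, fewer than $J$ points $x$ have $\Pr[x\in Z\mid\mathcal E]<1/(20J)$.*

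*Proof.* (a) Extend the sum over $c$ to all integers and apply Parseval's identity:

$$\mathbb E(\alpha\cdot v)^2\le\frac1J\int_0^{2\pi}\sin^2\frac\theta2\;\mathbb E\Big|\sum_b\alpha_\theta(b)e^{i\theta w\cdot b}\Big|^2\frac{d\theta}{2\pi},\qquad\alpha_\theta(b)=\sum_a\alpha(a,b)e^{2i\theta\operatorname{bin}(a)} .$$

Let $\chi=\mathbb Ee^{i\theta w_1}$. It is real, and $|\chi|\le\min\{1,1/(R|\sin\frac\theta2|)\}$. The inner expectation is the quadratic form of the matrix $(\chi^{|b\oplus b'|})$, so it is at most $(1+|\chi|)^{n-m}\|\alpha_\theta\|^2$.

If $|\sin\frac\theta2|\ge n/R$, then $(1+|\chi|)^{n-m}\le e$. Otherwise $\sin^2\frac\theta2\,(1+|\chi|)^{n-m}\le n^2J/R^2\le1$. Since $\|\alpha_\theta\|^2$ has average $\|\alpha\|^2$, the claim follows.

(b) The variance of $w\cdot b$ is at most $J^2/2$, and $2\operatorname{bin}(a)\le J$. By Chebyshev's inequality, $|\ell(x)|\le2J$ with probability at least $1/2$. Hence $1/(10J)\le\Pr[x\in Z]\le1/J$.

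A sum of $D\ge1$ independent uniform variables on $\{-R,\dots,R\}$ takes any one value with probability $O(1/(R\sqrt D))$. This is the Kolmogorov–Rogozin inequality [21], applied to intervals of length $R$ and followed by conditioning on all but one summand. Two points whose columns are at distance $D\ge1$ therefore both lie in $Z$ with probability $O(\sqrt{n/D}/J^2)$. Two points in the same column never do.

Choose $\delta=\delta(\varepsilon)>0$ such that Hamming balls of radius $\delta n$ have at most $2^{\varepsilon n}$ points. For a given point, at most $2^{m+\varepsilon n}\le J/\sqrt n$ points lie in columns at distance at most $\delta n$. It follows that every set $S$ with $|S|\ge J$ satisfies

$$\mathbb E|Z\cap S|^2\le C_\varepsilon|S|^2/J^2 .$$

Take $\eta=1/(500C_\varepsilon)$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[|Z\cap S|\,\mathbb 1_{\mathcal E}\big]\ge\Big(\frac1{10}-\sqrt{\eta C_\varepsilon}\Big)\frac{|S|}J>\frac{|S|}{20J}.$$

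So the exceptional points cannot form a set of size $J$ or more. ∎

We use the following barrier step [12, Lemma 3.3 and the proof of Lemma 3.5]. Write $\Phi^u(A)=\operatorname{tr}(uI-A)^{-1}$. If $A\prec uI$ and $\Delta>0$, there is a positive semidefinite matrix $U$, with $\operatorname{tr}U\le1/\Delta+\Phi^u(A)$, such that $y^TUy\le1$ implies

$$A+yy^T\prec(u+\Delta)I,\qquad\Phi^{u+\Delta}(A+yy^T)\le\Phi^u(A).$$

**Lemma F.2 (A network with small operator norm).** *Every $f:\{0,1\}^n\to\{-1,1\}$ is expressed by (2) with $O(mJ)$ quadric sets as hidden units and margin $\Omega_\varepsilon(\sqrt{m2^{-m}})$.*

*Proof. Column units.* For each column and each $i\le m$, use the two subcubes of that column on which $a_i=0$ and $a_i=1$. There are $2mJ$ such units, and exactly $m$ fire on each input. Taking differences within pairs is a linear map of norm $\sqrt2$. It sends their activation vector to $\zeta(x)=e_b\otimes(2a-1)\in\mathbb R^{mJ}$, and $\sum_x\zeta(x)\zeta(x)^T=2^mI$.

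*Row units.* To a random pair $(Z,v)$ associate the vector $y=\sum_xf(x)v(x)\zeta(x)$. Since $v$ has at most one nonzero value in each column,

$$y\cdot\zeta(x)=mf(x)\qquad\text{for every }x\in Z. \tag{4}$$

Lemma F.1(a) gives $\mathbb E\,yy^T\preceq\sigma I$ with $\sigma=3\cdot2^m/J$.

Put $\Delta=2\sigma/\eta$. Start with $A=0$ and $u=mJ\Delta$, so that $\Phi^u(A)=1/\Delta$. At each step, draw $(Z,v)$ conditioned on $y^TUy\le1$, add $yy^T$ to $A$, and increase $u$ by $\Delta$. The potential never increases, so $\mathbb E\,y^TUy\le2\sigma/\Delta=\eta$ before conditioning. The conditioning event therefore always has probability at least $1-\eta$. After $160mJ$ steps, we have rows $Z_i$ and vectors $y_i$ with

$$\Big\|\sum_iy_iy_i^T\Big\|\le161\,mJ\Delta=O_\varepsilon(m2^m).$$

*Coverage.* Let $r(x)$ count the rows containing $x$. Call a step *fair* for $x$ if, given the past, it covers $x$ with probability at least $1/(20J)$. By Lemma F.1(b), at most $2J$ points have fewer than $80mJ$ fair steps.

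If $F(x)$ counts the fair steps, then $2^{-r(x)}(1-\frac1{40J})^{-F(x)}$ is a supermartingale as the steps proceed. Hence

$$\Pr[r(x)<m,\ F(x)\ge80mJ]\le2^me^{-2m}\le2^{-m}.$$

Some outcome thus has at most $3J$ points with $r(x)<m$. Fix it, and add a singleton unit for each of these points.

*The second layer.* Let $Y$ be the matrix with rows $y_i^T$, composed with the difference map on the column units. Then $\|Y\|\le\Gamma$ for some $\Gamma=O_\varepsilon(\sqrt{m2^m})$. Let $W$ have the blocks $Y/\Gamma$ and $Y^T/\Gamma$ between rows and column units, and the diagonal entry $f(x)$ on each singleton $\{x\}$. All its other entries are zero, so $\|W\|\le1$. By (4), an input with $r(x)\ge m$ has

$$f(x)g(x)=\frac{2m\,r(x)}{\Gamma\,(r(x)+m)}\ge\frac m\Gamma .$$

Any other input has $f(x)g(x)\ge1/(2m)$, because at most $2m$ units fire and its singleton contributes 1. Both bounds are $\Omega_\varepsilon(\sqrt{m2^{-m}})$. ∎

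**Proof of the upper bound in Theorem 2 for $\gamma^{-2}>n^2\log n$.** Let $c_\varepsilon\le1$ be a valid constant for the margin in Lemma F.2. Take the largest $m$ with $c_\varepsilon\sqrt{m2^{-m}}\ge\gamma$. Then $m2^{-m}=O_\varepsilon(\gamma^2)$. The assumption $\gamma\ge2^{-(1/4-\varepsilon)n}$ gives $m\le(1/2-\varepsilon)n$ for large $n$.

For $j\le2m-2$, apply Lemma F.2 on $X_j$ with $m_j=m-\lceil j/2\rceil$. This is allowed because $1\le m_j\le(1/2-\varepsilon)(n-j)$ and $n-j\ge2\varepsilon n$. Each margin is at least $\gamma$, since $m2^{-m}$ is nonincreasing on the positive integers. Cover the remaining $O(2^{n-2m})$ inputs by singletons. The total number of readouts is

$$\sum_jO\big(m\,2^{n-m-j/2}\big)+O(2^{n-2m})=O(m2^{n-m})=O_\varepsilon(\gamma^22^n).\qquad∎$$
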